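# On the number of optimal solutions of the ℓ₁ constrained ℓ₀ regularization and its penalty problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many optimal solutions the problem $\min\{\|x\|_0:\|Ax-b\|_1\le\sigma\}$ can have when $\sigma>0$ and $A$ is $m\times n$. Zhang and Li bounded this number by $n2^m$ for solutions with one nonzero entry, under an additional hypothesis. We treat every sparsity $k$ with $1\le k<m\le n$. Over full spark matrices, the largest finite number of optimal solutions lies between $\frac2n\binom nk$ and $\frac{c(m,k)}{n-k+1}\binom nk$, so it has order $n^{k-1}$ for fixed $m$ and $k$. We find its exact value for $k=1$ and its leading constant for $k=m-1$. For fixed $m\ge3$, the maximum over all sparsities is therefore $\frac{2}{(m-1)!}n^{m-2}+O(n^{m-3})$. The same formula holds for the solutions of the $\ell_1$ penalty problem that have a nonzero residual. If no hyperplane contains more than $h$ columns of $A$, then for almost every $b$ a finite optimal solution set has at most $\binom hk$ elements, and suitable matrices attain this bound on an open set of data. For $2\le k\le m-3$, the examples for the constrained problem can have a Gram matrix arbitrarily close to any positive semidefinite matrix of rank at most $m-k-2$.

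## 1. Introduction

Many reconstruction tasks ask for a sparse vector $x\in\mathbb R^n$ given an observation

$$b=Ax+\eta, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ is known and $\eta$ is noise. We write $\operatorname{supp}(x)$ for the support of $x$, $\sharp S$ for the cardinality of a set $S$, and $\|x\|_0:=\sharp\operatorname{supp}(x)$. When the noise contains outliers, it is customary to measure the residual in the $\ell_1$-norm. This leads to the constrained problem

$$\min\{\|x\|_0:\ \|Ax-b\|_1\le\sigma,\ x\in\mathbb R^n\} \tag{1.2}$$

and to the penalty problem

$$\min\{\|x\|_0+\lambda\|Ax-b\|_1:\ x\in\mathbb R^n\}, \tag{1.3}$$

with $\sigma,\lambda>0$. Their sets of optimal solutions, that is, of global minimizers, are denoted by $\widehat\Omega(\sigma)$ and $\Omega(\lambda)$.

The size of such sets has mostly been studied for the $\ell_2$ residual. Nikolova [6] proved that the optimal solutions of the least square penalty problem are strict, and gave generic conditions for their uniqueness. Abo Khamis, Gilbert, Ngo and Rudra [1] studied the number of sparse approximations that meet a given error. Xu [8] gave conditions under which a constrained $\ell_0$ problem has infinitely many optimal solutions.

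The closest work to ours is that of Zhang and Li [9], who consider both residuals. For the $\ell_2$ residual, they show that a finite optimal solution set whose elements have $k$ nonzero entries has at most $\binom nk$ elements [9, Proposition 6.1 and Theorem 6.6]. For the $\ell_1$ residual and $k=1$, they obtain the bound $n2^m$, assuming that no signed sum of the entries of a column vanishes. For $k\ge2$ they give a sufficient condition for the set to be infinite [9, Proposition 6.4 and Theorem 6.11]. They leave open how large a finite optimal solution set of (1.2) or (1.3) can be, and we know of no later answer.

This paper addresses that question. We assume $2\le m\le n$ throughout, and say that $A$ has *full spark* if any $m$ of its columns are linearly independent. For $1\le k<m$, let $N(m,n,k)$ be the largest cardinality of a finite set $\widehat\Omega(\sigma)$ whose elements have $k$ nonzero entries, over all full spark $A$, all $b$ and all $\sigma>0$. We prove the following.

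- We have $\frac2n\binom nk\le N(m,n,k)\le\frac{c(m,k)}{n-k+1}\binom nk$, with an explicit constant $c(m,k)$. Thus the bound $\binom nk$ can be improved by one power of $n$, and by no more.
- We have $c(m,m-1)=2$. For fixed $m\ge3$, this gives the largest finite number of optimal solutions asymptotically.
- We have $N(m,n,1)=\min\{n,\ m(m-1)\binom{m-1}{\lfloor (m-1)/2\rfloor}\}$. For full spark matrices, this is the exact form of the bound $n2^m$.
- For a full spark matrix and almost every $b$, the sharp bound is $\binom{m-1}k$. If we only require any $m-1$ columns to be independent, all $\binom nk$ supports can be optimal on an open set of data.
- For $2\le k\le m-3$, the examples for (1.2) can have a Gram matrix arbitrarily close to that of any $(m-k-2)\times n$ matrix.

The upper bounds use linear programming duality and, for $k=1$, O'Neil's theorem on hyperplane cuts of the cube [7]. The lower bounds for $k\ge2$ come from a construction that turns vanishing minors into optimal supports. We apply it to trigonometric curves on which $k$ points are dependent exactly when their parameters have a prescribed sum. This device is borrowed from the orchard problem [3] and its higher-dimensional versions [5]. Sorting subsets by their sum modulo $n$ is an idea of Graham and Sloane [4].

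Section 2 describes the optimal solution sets, and Section 3 proves the upper bounds. The construction is given in Section 4, and the main theorems follow in Section 5. Section 6 contains a numerical example and Section 7 concludes.

## 2. Structure of optimal solution sets of problems (1.2) and (1.3)

In this section we reduce both problems to best $k$-term approximation. We then give a condition under which the optimal supports are stable with respect to the data.

Let $\mathbb N_n:=\{1,\dots,n\}$, let $a_j$ be the $j$th column of $A$, and let $A_S$ consist of the columns indexed by $S$. We write $\mathbf 1$ for a vector of ones and $e_j$ for the coordinate vectors. Put

$$d(S):=\min\{\|Ax-b\|_1:\operatorname{supp}(x)\subseteq S\},\qquad d_k:=\min_{\sharp S\le k}d(S).$$

For $z\in[-1,1]^m$ and $r\in\mathbb R^m$,

$$\|r\|_1\ge z^\top r,\quad\text{with equality if and only if } z_ir_i=|r_i|\text{ for all } i. \tag{2.1}$$

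Linear programming duality gives

$$d(S)=\max\{b^\top z:\ z\in[-1,1]^m,\ A_S^\top z=0\}. \tag{2.2}$$

**Definition 2.1.** An integer $k\ge1$ is a *level* of $(A,b)$ if $0<d_k<d_{k-1}$. For a level $k$, set

$$X_k:=\{x:\|x\|_0\le k,\ \|Ax-b\|_1=d_k\},\qquad \mathcal S_k:=\{\operatorname{supp}(x):x\in X_k\}.$$

Every element of $X_k$ has exactly $k$ nonzero entries. In the notation of [9], $X_k$ is the set $\Omega_i$ with $s_i=k$, for $p=1$ and $\phi(z)=z$. If $A$ has full spark, then $d_m=0$, so all levels are less than $m$.

**Lemma 2.2.** *The following statements hold.*

1. *If $k$ is a level, then $X_k=\widehat\Omega(d_k)$, and $X_k$ has $\sharp\mathcal S_k$ connected components. If $X_k$ is finite, then $\sharp X_k=\sharp\mathcal S_k\le\binom nk$.*
2. *If $\sigma>0$ and $\widehat\Omega(\sigma)$ is a nonempty finite set whose elements have $k\ge1$ nonzero entries, then $k$ is a level and $\sigma=d_k$.*
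3. *If $x\in\Omega(\lambda)$, $x\ne0$ and $Ax\ne b$, then $k:=\|x\|_0$ is a level and $x\in X_k\subseteq\Omega(\lambda)$.*
4. *If $k$ is a level, $\lambda(d_{k-1}-d_k)>k$ and $\lambda d_k<1$, then $\Omega(\lambda)=X_k$.*

*Proof.* The identity in Item 1 follows from $d_k<d_{k-1}$. Moreover, $X_k$ is the disjoint union over $S\in\mathcal S_k$ of the closed convex sets $\{x:\operatorname{supp}(x)\subseteq S,\ \|Ax-b\|_1\le d_k\}$. This gives the rest of Item 1.

In Item 2 we have $d_k\le\sigma<d_{k-1}$. If $d_k<\sigma$, then all small changes of the nonzero entries of a best $k$-term approximation remain feasible, and $\widehat\Omega(\sigma)$ is infinite.

In Item 3, optimality forces $\|Ax-b\|_1=d_k<d_{k-1}$, and the objective function is constant on $X_k$.

In Item 4, the objective function is at least $\lambda d_{k-1}$ when $\|x\|_0<k$, and at least $k+1$ when $\|x\|_0>k$. Both values exceed $k+\lambda d_k$. ∎

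By Items 1 and 2, $N(m,n,k)$ is the largest finite value of $\sharp X_k$ over full spark matrices and data for which $k$ is a level.

**Lemma 2.3.** *Let $k$ be a level with $X_k$ finite. Suppose that $z\in[-1,1]^m$ is orthogonal to every column used by a member of $\mathcal S_k$, and that $J:=\{i:|z_i|<1\}$ has $k$ elements. Suppose also that for every $x\in X_k$, the residual $r=b-Ax$ satisfies $r_i=0$ for $i\in J$ and $z_ir_i>0$ for $i\notin J$. Then for all data $b'$ near $b$, $k$ remains a level, $X_k$ remains finite and $\mathcal S_k$ is unchanged.*

*Proof.* By (2.1), $d_k=z^\top b$. Let $x\in X_k$ have support $S$. The $k\times k$ submatrix of $A$ with rows $J$ and columns $S$ is invertible. Otherwise, small moves of $x$ along its kernel would preserve equality in (2.1), and $X_k$ would be infinite.

Every $x'$ supported in $S$ satisfies $\|b'-Ax'\|_1\ge z^\top b'$. Equality requires the residual to vanish on $J$, which determines $x'$ uniquely. For $b'$ near $b$, this $x'$ does attain equality, because the signs outside $J$ persist.

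Every set $T\notin\mathcal S_k$ with $\sharp T\le k$ has $d(T)>z^\top b$. These finitely many strict inequalities also persist, since $d(T)$ is continuous in the data. ∎

## 3. Upper bounds on the number of optimal supports

This section bounds $\sharp\mathcal S_k$, first for all data and then for almost all data. Neither bound requires $X_k$ to be finite. Define

$$E_m:=m\binom{m-1}{\lfloor (m-1)/2\rfloor},\qquad
V(m,k):=\begin{cases}E_m,&k=1,\\ \binom mk2^{m-k},&2\le k\le m-2,\\ 2,&k=m-1.\end{cases}$$

The first and last cases agree when $m=2$.

**Proposition 3.1.** *If $A$ has full spark and $k$ is a level, then*

$$\sharp\mathcal S_k\le\frac{(m-k)V(m,k)}{n-k+1}\binom nk.$$

*Proof.* Fix $T\subseteq\mathbb N_n$ with $\sharp T=k-1$, and consider the polytope

$$Z_T:=\{z\in[-1,1]^m:\ A_T^\top z=0,\ b^\top z=d_k\}.$$

Its $k$ equations are independent, because $A_T$ has full column rank and $d(T)>0$. Each vertex is determined by these equations together with $m-k$ equations $z_i=\pm1$. Hence $Z_T$ has at most $\binom mk2^{m-k}$ vertices. For $k=m-1$ it lies on a line and has at most two vertices. For $k=1$ it has at most $E_m$ vertices, by Lemma 8.1 in the appendix.

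Suppose that $T\cup\{j\}$ is the support of some $x\in X_k$. For $z\in Z_T$, (2.1) gives

$$d_k=\|b-Ax\|_1\ge z^\top(b-Ax)=d_k-x_ja_j^\top z.$$

So the linear function $z\mapsto x_ja_j^\top z$ is nonnegative on $Z_T$. By (2.2) applied to $T\cup\{j\}$, it vanishes somewhere on $Z_T$. It therefore vanishes at a vertex. Since $x_j\neq0$, the column $a_j$ is orthogonal to that vertex.

Every vertex is nonzero, because $d_k>0$. By full spark it is orthogonal to at most $m-1$ columns, of which $k-1$ are indexed by $T$. Thus $T$ lies in at most $(m-k)V(m,k)$ members of $\mathcal S_k$. Summing over $T$ gives

$$k\,\sharp\mathcal S_k\le(m-k)V(m,k)\binom n{k-1},$$

which is the stated bound. ∎

Let $h(A)$ be the largest number of columns of $A$ that lie in one hyperplane through the origin. Then $h(A)\ge m-1$, with equality exactly when $A$ has full spark.

**Proposition 3.2.** *Let $A$ be any $m\times n$ matrix. For all $b$ outside a finite union of hyperplanes, every level $k$ satisfies $\sharp\mathcal S_k\le\binom{h(A)}k$.*

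*Proof.* Let $\mathcal Z$ be the finite set of all vertices of the feasible polytopes in (2.2), as $S$ varies. It does not depend on $b$. Outside a finite union of hyperplanes, the values $b^\top z$ for $z\in\mathcal Z$ are distinct. For such $b$, the maximum in (2.2) is attained at the same $z\in\mathcal Z$ for all $S\in\mathcal S_k$. This $z$ is nonzero, because $b^\top z=d_k>0$. Hence all columns used by members of $\mathcal S_k$ lie in the hyperplane $z^\perp$. ∎

## 4. Matrices with prescribed optimal supports

In this section $2\le k<m$. We construct a matrix and data whose optimal supports are the sets on which certain $k\times k$ minors vanish.

Let $L\in\mathbb R^{(k-1)\times n}$ be a matrix in which any $k-1$ columns are independent. For each $S$ with $\sharp S=k$, there is a nonzero vector $\xi_S$ supported in $S$ with $L\xi_S=0$. It is unique up to scaling, and its support is exactly $S$. We take $\alpha,\beta\in\mathbb R^n$ satisfying the following hypothesis.

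**H1.** *For every $S$ with $\sharp S=k$, we have $(\alpha^\top\xi_S)(\beta^\top\xi_S)\le0$, and the two factors are not both zero. The family $\mathcal F$ of sets $S$ for which the product is zero is nonempty.*

For $S\in\mathcal F$ we scale $\xi_S$ so that $\alpha^\top\xi_S+\beta^\top\xi_S=1$. Put

$$\kappa:=2k+1,\qquad \delta:=\Big(2\max_{S\in\mathcal F}\|\xi_S\|_1\Big)^{-1}.$$

We call $C\in\mathbb R^{(m-k-1)\times n}$ *admissible* if $\|C^\top\mathbf 1\|_\infty<\delta$. Blocks with no rows are omitted. Given $\mu>0$ and $x\in\mathbb R^n$, write

$$u_1:=\alpha^\top x,\qquad u_2:=\beta^\top x,\qquad v=(s,v'):=\mu Lx\in\mathbb R\times\mathbb R^{k-2},$$

and define

$$f(x):=|u_1+\kappa s|+|u_2+\kappa s|+\mathbf 1^\top Cx+\|v'\|_1,\qquad g(x):=u_1+u_2+\mathbf 1^\top Cx+s.$$

**Lemma 4.1.** *Assume H1. There is $\mu>0$, depending only on $\alpha$, $\beta$ and $L$, such that for every admissible $C$:*

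1. *$f(x)\ge g(x)+\frac12\|v\|_1$ whenever $\|x\|_0\le k$;*
2. *$f(x)\ge\kappa|g(x)|$ whenever $\|x\|_0\le k-1$.*

*Proof.* Let $\sharp S=k$. By H1, some convex combination of the linear forms $u_1$ and $u_2$ vanishes at $\xi_S$. Among the vectors supported in $S$, the kernel of $L$ is spanned by $\xi_S$. On those vectors, this combination is therefore bounded by a multiple of $\|Lx\|_1$. Also, $L$ is injective on the vectors supported in any set of size $k-1$. Hence there is $c>0$ such that

$$\min\{u_1,u_2\}\le c\|Lx\|_1\quad\text{if }\|x\|_0\le k, \tag{4.1}$$

$$|u_1|+|u_2|+\delta\|x\|_1\le c\|Lx\|_1\quad\text{if }\|x\|_0\le k-1. \tag{4.2}$$

We take $\mu:=(\kappa+1)c$.

We first prove Item 1. If $s\ge0$, then

$$f(x)-g(x)\ge(2\kappa-1)s+\|v'\|_1\ge\|v\|_1.$$

Let $s<0$. By symmetry we may assume $u_1\le u_2$, so that $u_1\le\frac14\|v\|_1$ by (4.1). Using $|u_1+\kappa s|\ge-u_1-\kappa s$ and $|u_2+\kappa s|\ge u_2+\kappa s$, we obtain

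$$f(x)-g(x)\ge-2u_1-s+\|v'\|_1=\|v\|_1-2u_1\ge\tfrac12\|v\|_1.$$

We next prove Item 2. Put $e:=|u_1|+|u_2|+|\mathbf 1^\top Cx|$. By (4.2), $(\kappa+1)e\le\|v\|_1$. We have $f(x)\ge2\kappa|s|+\|v'\|_1-e$ and $|g(x)|\le|s|+e$. Therefore

$$f(x)-\kappa|g(x)|\ge\kappa|s|+\|v'\|_1-(\kappa+1)e\ge0. \qquad ∎$$

Fix this $\mu$ and an admissible $C$. For $S\in\mathcal F$ we have $|\mathbf 1^\top C\xi_S|<\frac12$, so we may set

$$x_S:=\frac{\xi_S}{1+\mathbf 1^\top C\xi_S}.$$

Choose $\tau>\max_{S\in\mathcal F}\|Cx_S\|_\infty$ and put $D:=(m-k-1)\tau$. Define $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ by

$$Ax:=\begin{pmatrix}u_1+\kappa s\\ u_2+\kappa s\\ Cx\\ v'\\ \kappa g(x)\end{pmatrix},\qquad b:=\begin{pmatrix}0\\0\\-\tau\mathbf 1\\0\\ \kappa\end{pmatrix}. \tag{4.3}$$

Finally, let $B$ be the $(k+1)\times n$ matrix obtained by stacking $\alpha^\top$, $\beta^\top$ and $L$.

**Theorem 4.2.** *Assume H1, and let $A$ and $b$ be given by (4.3).*

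1. *We have $d_{k-1}=D+\kappa$, $d_k=D+1$ and $X_k=\{x_S:S\in\mathcal F\}$.*
2. *For almost every admissible $C$, all $Y\subseteq\mathbb N_n$ satisfy $\operatorname{rank}A_Y=\min\{\sharp Y,\ \operatorname{rank}B_Y+m-k-1\}$.*
3. *If $\alpha_j=0$ for every index $j$ used by a member of $\mathcal F$, then for all data near $b$, $k$ is a level and $\sharp X_k=\sharp\mathcal F$.*

*Proof.* We first prove Item 1. For every $x$,

$$\|Ax-b\|_1\ge D+f(x)+\kappa|g(x)-1|,$$

with equality if $Cx+\tau\mathbf 1\ge0$. If $\|x\|_0\le k-1$, then Item 2 of Lemma 4.1 bounds the right side below by $D+\kappa$. This value is attained at $x=0$.

If $\|x\|_0\le k$, then Item 1 of Lemma 4.1 gives

$$\|Ax-b\|_1\ge D+g(x)+\kappa|g(x)-1|+\tfrac12\|v\|_1\ge D+1.$$

Suppose that equality holds throughout. Since $\kappa>1$, we get $g(x)=1$, $v=0$ and $f(x)=g(x)$. The first two conditions show that $x$ is a nonzero multiple of some $\xi_S$. The third then reads $|u_1|+|u_2|=u_1+u_2$, so $u_1,u_2\ge0$. By H1, $S\in\mathcal F$, and $g(x)=1$ gives $x=x_S$. Conversely, each $x_S$ attains equality by the choice of $\tau$.

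We next prove Item 2. The identity

$$(u_1+\kappa s)+(u_2+\kappa s)+\mathbf 1^\top Cx-g(x)=(2\kappa-1)s$$

shows that $A$ has the same row space as $B$ and $C$ together. For each $Y$, appending a generic row raises the rank by one until the rank reaches $\sharp Y$. There are finitely many sets $Y$, so Item 2 follows.

For Item 3, take $z:=(1-1/\kappa,\,-1,\,-\mathbf 1,\,0,\,1/\kappa)$, with blocks as in (4.3). Exactly $k$ of its entries have modulus less than one, and

$$z^\top Ax=(2-1/\kappa)\,\alpha^\top x.$$

So $z$ is orthogonal to all columns used by members of $\mathcal F$. Moreover,

$$b-Ax_S=(0,\,-\beta^\top x_S,\,-\tau\mathbf 1-Cx_S,\,0,\,0),$$

whose second and third blocks are strictly negative. Lemma 2.3 applies. ∎

## 5. Cardinality of optimal solution sets of problems (1.2) and (1.3)

We now match the bounds of Section 3 with examples. The case $k=1$ is treated first, since it does not use Section 4.

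### 5.1. Cardinality when $k=1$

**Theorem 5.1.** *We have $N(m,n,1)=\min\{n,(m-1)E_m\}$.*

*Proof.* The upper bound follows from Lemma 2.2 and Proposition 3.1.

For the lower bound take $b=\mathbf 1$. Consider the vectors $z$ with $\mathbf 1^\top z=\frac12$ that have one entry $z_l=\pm\frac12$ and all other entries $\pm1$. The other entries must sum to $0$ if $m$ is odd and to $1$ if $m$ is even. So there are $E_m$ such vectors, and their hyperplanes $z^\perp$ are distinct. For each of them set

$$R_z:=\{b-r:\ r_l=0,\ z_ir_i>0\text{ for }i\ne l,\ z^\top r=\tfrac12\}.$$

This is a nonempty relatively open subset of $\{a\in z^\perp:a_l=1\}$. It is therefore not covered by finitely many proper subspaces of $z^\perp$. For $a\in R_z$, (2.1) gives $\|b-ta\|_1\ge\frac12$, with equality exactly when $t=1$.

Choose $\min\{n,(m-1)E_m\}$ columns one at a time, taking at most $m-1$ from each $R_z$. We require a column from $R_z$ to avoid the other hyperplanes $z'^\perp$, as well as every span of at most $m-1$ earlier columns. This is possible, because at most $m-2$ earlier columns lie in $z^\perp$, so none of those spans equals $z^\perp$.

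If more columns are needed, choose them near $e_1$, again outside all such spans. Since $\min_t\|b-te_1\|_1=m-1>\frac12$, they are not optimal. The resulting matrix has full spark and $d_1=\frac12$. Each column taken from a set $R_z$ gives exactly one element of $X_1$. ∎

### 5.2. Cardinality for general $k$

The next lemma supplies a large family $\mathcal F$.

**Lemma 5.2.** *Let $2\le k<n$. There are $\alpha$, $\beta$ and $L$ satisfying H1 such that $\sharp\mathcal F\ge\frac2n\binom nk$ and any $k+1$ columns of $B$ are independent.*

*Proof.* Let $\theta_j:=\pi j/n$ for $j\in\mathbb N_n$. Let $H_d$ be the space of homogeneous polynomials of degree $d$ in $(\cos\theta,\sin\theta)$. It has dimension $d+1$, and a nonzero element vanishes at no more than $d$ of the points $\theta_j$. Hence evaluations at any $d+1$ of these points are independent on $H_d$. With $\psi:=k\theta-k\pi/2$, we have

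$$H_k=H_{k-2}\oplus\operatorname{span}\{\cos\psi,\sin\psi\}.$$

Let the rows of $L$ be the values at $\theta_1,\dots,\theta_n$ of a basis of $H_{k-2}$. For an integer $q$, let $\alpha$ and $\beta$ be the vectors of values of

$$\cos\Big(\psi-\frac{\pi q}n\Big)\qquad\text{and}\qquad-\cos\Big(\psi-\frac{\pi(q+1)}n\Big).$$

The rows of $B$ then come from a basis of $H_k$. This proves the independence assertions for $L$ and $B$.

Fix $S$ with $\sharp S=k$. Put $\nu:=\sum_{j\in S}j$, and define the functional $\Xi(p):=\sum_j(\xi_S)_j\,p(\theta_j)$. It annihilates $H_{k-2}$. It also annihilates the product $\prod_{j\in S}\sin(\theta-\theta_j)$, which differs from $2^{1-k}\cos(\psi-\pi\nu/n)$ by an element of $H_{k-2}$. Hence $\Xi(\cos(\psi-\pi\nu/n))=0$.

Since $\Xi$ does not annihilate $H_k$, the number $\omega:=\Xi(\sin(\psi-\pi\nu/n))$ is nonzero. The addition formula for the cosine gives

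$$\alpha^\top\xi_S=\omega\sin\frac{\pi(q-\nu)}n,\qquad\beta^\top\xi_S=-\omega\sin\frac{\pi(q+1-\nu)}n.$$

The sine has no zero strictly between these two arguments, and it does not vanish at both. So the sign conditions of H1 hold, and

$$\mathcal F=\{S:\ \nu\equiv q\ \text{or}\ \nu\equiv q+1 \pmod n\}.$$

As $q$ runs through the $n$ residues, each $S$ is counted twice. Some $q$ therefore gives $\sharp\mathcal F\ge\frac2n\binom nk$. ∎

We can now prove the main result.

**Theorem 5.3.** *For all $1\le k<m\le n$,*

$$\frac2n\binom nk\ \le\ N(m,n,k)\ \le\ \frac{(m-k)V(m,k)}{n-k+1}\binom nk.$$

*The example giving the lower bound can be chosen so that $\Omega(\lambda)=X_k$ for all $\lambda\in(\frac23,\frac45)$.*

*Proof.* The upper bound is Proposition 3.1.

For $k=1$, use the example of Theorem 5.1, which has $d_0=m$ and $d_1=\frac12$. For $k\ge2$, apply Theorem 4.2 to the vectors of Lemma 5.2 and a generic admissible $C$. By Item 2, $A$ has full spark, and by Item 1, $\sharp X_k=\sharp\mathcal F$. Taking $C$ and $\tau$ small, we obtain $d_k\le\frac54$ and $d_{k-1}-d_k=2k$.

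In both cases, Item 4 of Lemma 2.2 gives the assertion on $\Omega(\lambda)$. ∎

**Corollary 5.4.** *Fix $m\ge3$. Over full spark $m\times n$ matrices, all data and all $\sigma>0$, the largest finite value of $\sharp\widehat\Omega(\sigma)$ is*

$$\frac{2}{(m-1)!}\,n^{m-2}+O(n^{m-3})\qquad\text{as }n\to\infty.$$

*The same formula holds for the largest finite value of $\sharp\{x\in\Omega(\lambda):Ax\ne b\}$.*

*Proof.* By Theorem 5.3, both quantities are at least $\frac2n\binom n{m-1}$. By Lemma 2.2, both are at most $1+\sum_{k=1}^{m-1}N(m,n,k)$. The term with $k=m-1$ is at most $\frac2{n-m+2}\binom n{m-1}$, and the other terms are $O(n^{m-3})$. ∎

### 5.3. Cardinality for almost all data

The next theorem shows that Proposition 3.2 is sharp for every value of $h(A)$.

**Theorem 5.5.** *Let $1\le k<m\le n$ and $m-1\le h\le n$. There is an $m\times n$ matrix $A$ with $h(A)=h$, in which any $m-1$ columns are independent, such that for all $b$ in a nonempty open set, $k$ is a level and $\sharp X_k=\binom hk$.*

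*Proof.* For $k=1$, fix one vector $z$ from the proof of Theorem 5.1. Choose $h$ columns in $R_z$, each outside every span of at most $m-2$ earlier columns. Choose the remaining columns near $e_1$, each outside every span of at most $m-1$ earlier columns. Then Lemma 2.3 applies at $b=\mathbf 1$.

For $k\ge2$, let $L$ have entries $j^i$ for $0\le i\le k-2$ and $j\in\mathbb N_n$, and let $\gamma_j:=j^{k-1}$. By the Vandermonde determinant, $\gamma^\top\xi_S\ne0$ for every $S$. Set $\alpha_j:=0$ for $j\le h$, and choose the other entries of $\alpha$ so that:

- $\alpha^\top\xi_S\ne0$ whenever $S\not\subseteq\mathbb N_h$;
- any $k+1$ columns of the matrix formed by $\alpha^\top$, $\gamma^\top$ and $L$ are independent, unless they are all indexed by $\mathbb N_h$.

Each of these finitely many conditions asks that a nonzero linear form in the free entries does not vanish. Such a choice therefore exists.

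Put $\beta:=\varepsilon\gamma-\alpha$. For small $\varepsilon>0$, H1 holds, and $\mathcal F$ consists of the $k$-element subsets of $\mathbb N_h$. Take a generic admissible $C$. By Item 2 of Theorem 4.2, any $m-1$ columns of $A$ are independent, and the first $h$ columns lie in a hyperplane. By the same item, any $m$ columns not all indexed by $\mathbb N_h$ are independent. Hence $h(A)=h$. Item 3 of Theorem 4.2 completes the proof. ∎

### 5.4. Examples with a prescribed Gram matrix

The large solution sets above are not caused by ill conditioning of small sets of columns.

**Theorem 5.6.** *Let $2\le k\le m-3$, $G\in\mathbb R^{(m-k-2)\times n}$ and $\varepsilon>0$. There are a full spark matrix $A$ with $\|A^\top A-G^\top G\|_2<\varepsilon$ and data $b$ such that $k$ is a level and $\frac2n\binom nk\le\sharp X_k<\infty$. The matrix in Theorem 5.5 can also be chosen with $\|A^\top A-G^\top G\|_2<\varepsilon$.*

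*Proof.* Let the columns of $U\in\mathbb R^{(m-k-1)\times(m-k-2)}$ form an orthonormal basis of $\mathbf 1^\perp$. For $t>0$ put $C:=tUG+W$, where $W$ is generic and has entries of modulus less than $\delta/m$. Since $C^\top\mathbf 1=W^\top\mathbf 1$, the matrix $C$ is admissible. It may be used in the constructions of Theorems 5.3 and 5.5.

The constant $\mu$ does not depend on $t$. So the matrix in (4.3) consists of the block $tUG$ plus a matrix that is bounded uniformly in $t$. Replacing $(A,b)$ by $(A/t,b/t)$ does not change $X_k$, and the Gram matrix of $A/t$ tends to $G^\top G$ as $t\to\infty$. ∎

**Remark 5.7.** When $m$ exceeds a large multiple of $k\log(en/k)$, the matrix $G$ can be chosen with a small restricted isometry constant of order $2k$ [2], and $A$ inherits this property. The ratio $d_k/\|b\|_1$ is then close to one, so there is no conflict with recovery guarantees for small noise. Theorem 5.6 concerns problem (1.2) only.

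## 6. Numerical illustration

We illustrate the construction for $(m,n,k)=(3,5,2)$. All values are exact. Take $L=\mathbf 1^\top$, $\alpha=(0,0,1,1,3)^\top$, $\beta=(3,1,1,0,0)^\top$ and $\mu=3$. Then (4.3) gives

$$A=\begin{pmatrix}15&15&16&16&18\\18&16&16&15&15\\30&20&25&20&30\end{pmatrix},\qquad b=\begin{pmatrix}0\\0\\5\end{pmatrix}.$$

No three of the points $(\alpha_j,\beta_j)$ are collinear, so $A$ has full spark. In each column the first two entries sum to more than the third, so $d_1=d_0=5$. By (2.2), $d(\{i,j\})=|b^\top z|/\|z\|_\infty$ with $z=a_i\times a_j$. This gives the following values.

| $S$ | $d(S)$ |
|---|---|
| $\{1,2\},\{2,3\},\{3,4\},\{4,5\}$ | $1$ |
| $\{1,4\},\{2,5\}$ | $7/4$ |
| $\{1,3\},\{3,5\}$ | $16/7$ |
| $\{1,5\},\{2,4\}$ | $5$ |

Hence, for $\frac12<\lambda<1$,

$$\widehat\Omega(1)=\Omega(\lambda)=\Big\{\tfrac12(e_1-e_2),\ e_3-e_2,\ e_3-e_4,\ \tfrac12(e_5-e_4)\Big\}.$$

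The lower and upper bounds of Theorem 5.3 are $4$ and $5$ in this case.

## 7. Conclusions

For full spark matrices and fixed $m$ and $k$, the largest finite optimal solution set of the $\ell_1$ constrained $\ell_0$ problem has order $n^{k-1}$. We found its exact size for $k=1$ and its asymptotic size for $k=m-1$. For almost all data, the sharp bound is $\binom{h(A)}k$. We have not determined the leading constant for $2\le k\le m-2$. In that range, the two sides of Theorem 5.3 differ asymptotically by the factor $(m-k)V(m,k)/2$.

## 8. Appendix: Hyperplane sections of the cube

The following is O'Neil's bound [7], in a form that allows the hyperplane to pass through vertices of the cube. We include the standard chain-counting proof.

**Lemma 8.1.** *If $0<d<\|b\|_1$, then $\{z\in[-1,1]^m:b^\top z=d\}$ has at most $E_m$ vertices.*

*Proof.* After changing signs, we may assume $b\ge0$. Orient each edge of the cube from $y$ to $y'$ so that $y\le y'$. Call the edge *cut* if $b^\top y\le d<b^\top y'$. A cut edge meets the hyperplane in exactly one point.

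Every vertex of the section lies on a cut edge. Indeed, it is either interior to an edge that crosses the hyperplane, or it is a vertex of the cube. In the second case, $d<\|b\|_1$ shows that $b^\top z$ strictly increases along some outgoing edge.

Each of the $m!$ directed paths from $-\mathbf 1$ to $\mathbf 1$ contains at most one cut edge. An edge whose initial point has $i$ positive entries lies on $i!\,(m-1-i)!\ge m!/E_m$ of these paths. Hence there are at most $E_m$ cut edges. ∎
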